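# Pseudo-contractive Semigroups That Are Not Nonexpansive, and Conditions That Exclude Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a one-parameter semigroup of pseudo-contractive self-mappings of a closed convex set, starting at the identity and having continuous orbits, must be nonexpansive. The answer is negative. For every $L>1$ we construct such a semigroup on $L^1(0,1)$ in which each $T_t$, $t>0$, has Lipschitz constant $L$ and is nonexpansive for no equivalent norm.

When the mappings are continuous, the answer is positive in finite-dimensional and in polyhedral spaces. It is also positive for continuous mappings in Asplund spaces, provided the points with rectifiable orbits are dense. For continuous mappings in a predual of $L^1$, it is positive exactly when the space is Asplund. When discontinuous mappings are admitted, it is positive in a Hilbert space exactly when the dimension is finite.

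**Mathematics Subject Classification**: 47H09, 47H20, 46B20.

**Key words and phrases**: Pseudo-contractive semigroup, nonexpansive semigroup, accretive operator, Asplund space, countable boundary.

## 1 Introduction

Pseudo-contractive mappings go back to Browder and Petryshyn [3]. A mapping $T$ is pseudo-contractive precisely when $I-T$ is accretive, and such a mapping can be very far from nonexpansive. For semigroups the relation between the two notions is closer, as the following classical result shows.

**Theorem 1.1** (Lumer and Phillips [16]) *Let $\{T_t:t\ge0\}$ be a strongly continuous semigroup of bounded linear operators on a Banach space, with generator $-A$. Then every $T_t$ is nonexpansive if and only if $A$ is accretive.*

If the members of a linear semigroup are pseudo-contractive, then the quotients $(I-T_h)/h$ are accretive, and so is their limit $A$. Thus a linear pseudo-contractive semigroup is nonexpansive. This argument needs a generator. In the nonlinear case, Kōmura's theorem [12] supplies one for Hilbert space semigroups that are already known to be nonexpansive. Elin [7] obtains one when $T_t-I$ tends to zero locally uniformly together with its local Lipschitz seminorm. Neither hypothesis is part of the definition of a pseudo-contractive semigroup.

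Nonlinear pseudo-contractive semigroups have nevertheless been widely studied as an extension of nonexpansive semigroups. In 2007, Chidume and Zegeye [4] and Li and Huang [15] proved convergence theorems for their common fixed points, and further iterations were considered in [11, 18, 20]. Sahu, Wong and Yao [19] studied variational inequalities over the common fixed points of pseudo-contractive semigroups that are demicontinuous and nearly uniformly Lipschitzian.

In this paper we consider the following question.

> *Can a pseudo-contractive semigroup $\{T_t:t\ge0\}$ on a closed convex set, with $T_0=I$ and continuous orbits, fail to be nonexpansive?*

We know of no earlier treatment of it. The closest example we know is a planar semigroup of Gürbüz [9], which is not nonexpansive but satisfies the pseudo-contractive inequality when one of the two points is the fixed point.

In Section 3 we show that the failure does occur. Theorem 3.3 gives uniformly Lipschitzian examples on $L^1(0,1)$ with Lipschitz orbits, which no renorming makes nonexpansive. Theorem 3.5 gives an example with discontinuous mappings in each $L^p(0,1)$, $1<p<\infty$.

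In Section 4 we prove, without any Lipschitz assumption on the mappings, that the semigroup is nonexpansive in each of the following cases.

1. The mappings are continuous, and every separable subspace has a countable boundary (Theorem 4.3).
2. The mappings are continuous, the points with rectifiable orbits are dense, and the space is Asplund or has the Radon–Nikodým property (Theorem 4.4). The Radon–Nikodým case is essentially an argument of Kato [10].
3. The space is uniformly convex and uniformly smooth, and $T_t\to I$ uniformly on some ball contained in the domain (Theorem 4.6).
4. The space is finite-dimensional, and either the mappings are continuous or the norm is smooth and strictly convex (Theorem 4.7).

In Section 5 we combine the two directions. This yields necessary and sufficient conditions for continuous mappings in preduals of $L^1$, for continuous mappings with rectifiable orbits in $L^1(\mu)$, and for arbitrary mappings in Hilbert spaces.

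We do not settle the question for continuous mappings in a general reflexive space. In infinite dimensions our positive results there require the extra hypothesis in 2 or 3, and our continuous examples live in nonreflexive, nonsmooth spaces.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $C$ is a nonempty closed convex subset of $X$. The closed ball with centre $x$ and radius $r$ is denoted by $B(x;r)$. For $x\ne0$ let
$$J_1(x)=\{j\in X^*:\|j\|=1,\ \langle x,j\rangle=\|x\|\}.$$
The normalized duality mapping is $J(x)=\|x\|J_1(x)$, with $J(0)=\{0\}$.

### 2.1 Pseudo-contractive mappings and semigroups

Let $T:C\to C$ and $B=I-T$. The mapping $T$ is *pseudo-contractive* if for all distinct $x,y$ in $C$ there is $j$ in $J_1(x-y)$ with $\langle Bx-By,j\rangle\ge0$. In that case
$$\|x-y\|\le\|x-y+r(Bx-By)\|,\quad\forall x,y\in C,\ \forall r\ge0.\tag{2.1}$$

By a *semigroup* on $C$ we mean a family $\mathcal T=\{T_t:t\ge0\}$ of self-mappings of $C$ such that

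1. $T_0=I$ and $T_{s+t}=T_sT_t$ for all $s,t\ge0$;
2. every orbit $t\mapsto T_tx$ is continuous on $[0,\infty)$.

We write $B_t=I-T_t$, and $F(\mathcal T)$ for the set of common fixed points. The semigroup is called *pseudo-contractive*, *nonexpansive* or *uniformly $L$-Lipschitzian* if every $T_t$ is pseudo-contractive, nonexpansive or $L$-Lipschitzian, respectively. Continuity of the mappings $T_t$ is assumed only where stated.

An orbit is *rectifiable* if it has finite length on every bounded time interval. Recall that the length of a continuous curve is the limit of the lengths of inscribed polygons as the mesh tends to zero.

The next example explains why continuity of the orbits at $t=0$ belongs to the question.

**Example 2.1** On $C=[0,2]$ let $Tx=\min\{x,\max\{0,3-2x\}\}$. Then $T^2=T$, the function $I-T$ is nondecreasing, and $T$ has Lipschitz constant $2$. Setting $T_0=I$ and $T_t=T$ for $t>0$ gives a pseudo-contractive family that obeys the semigroup law and is not nonexpansive. The orbits starting in $(1,2]$ jump at $t=0$.

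### 2.2 Asymptotic properties

Following [19], we say that $\mathcal T$

1. is *nearly uniformly $L$-Lipschitzian* if $\|T_tx-T_ty\|\le L\|x-y\|+c_t$ for all $x,y,t$, where $c_t\to0$ as $t\to\infty$;
2. has *property* $(\mathscr A)$ if every bounded net $\{x_s\}$ with $x_s-T_sx_s\to0$ as $s\to\infty$ satisfies $x_s-T_tx_s\to0$ for each $t$.

### 2.3 Some known results

A *boundary* of $X$ is a subset of the unit sphere of $X^*$ that meets $J_1(x)$ for every $x\ne0$. The extreme points of the dual ball form a boundary. If $X$ has a countable boundary, so does each of its subspaces.

The space $X$ is *polyhedral* if the unit ball of every finite-dimensional subspace is a polytope. It is *Asplund* if every separable subspace has a separable dual. It has the *Radon–Nikodým property* if every Lipschitz curve in $X$ is differentiable almost everywhere. Reflexive spaces and $\ell^1$ have this property (see [1, Chapter 5]).

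**Lemma 2.2** (Fonf [8]) *Every separable polyhedral Banach space has a countable boundary.*

**Lemma 2.3** (Namioka and Phelps [17]) *For a compact Hausdorff space $K$, the space $C(K)$ is Asplund if and only if $K$ is scattered.*

We call $X$ a *predual of $L^1$* if $X^*$ is isometric to some $L^1(\mu)$. Every $C(K)$ is such a space.

**Lemma 2.4** (Lazar and Lindenstrauss [14]; see also [13, §§22–23]) *Let $X$ be a predual of $L^1$.*

*(a) Every separable subspace of $X$ lies in a separable subspace that is a predual of $L^1$.*

*(b) If $X^*$ is separable, then it is isometric to $\ell^1(\Gamma)$ for a countable set $\Gamma$.*

*(c) If $X$ is separable and $X^*$ is not, then $X$ contains an isometric copy of $C(\Delta)$, where $\Delta$ is the Cantor set.*

By the Banach–Mazur theorem, $C(\Delta)$ and $C[0,1]$ contain every separable Banach space isometrically.

**Lemma 2.5** (see [6, §12]) *If $X$ is uniformly convex and uniformly smooth, then $J$ is a bijection of $X$ onto $X^*$, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets.*

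## 3 Existence Results

For a nonnegative $u$ in $L^1(0,1)$ and $t\ge0$, define
$$(P_tu)(\xi)=\begin{cases}u(\xi)&\text{if }\int_0^\xi u<t,\\0&\text{otherwise.}\end{cases}$$
Thus $P_tu$ consists of the leftmost $t$ units of the mass of $u$, and
$$\int_0^\xi P_tu=\min\Big\{t,\int_0^\xi u\Big\},\qquad P_{at}(au)=aP_tu\quad(a>0).\tag{3.1}$$

One may view $I-P_t$ as a queue served in order of arrival. Our construction removes *more* than the available mass at each point served. That point then carries a nonpositive value and is never served again, so the semigroup law survives.

**Lemma 3.1** *Let $u,v$ be nonnegative elements of $L^1(0,1)$ and let $s,t\ge0$. Then*

*(a) $P_t(u-P_su)=P_{s+t}u-P_su$;*

*(b) $\|(I-P_t)u-(I-P_t)v\|\le\|u-v\|$.*

*Proof.* (a) Let $U(\xi)=\int_0^\xi u$. By (3.1), the primitives of the two sides are $\min\{t,(U-s)^+\}$ and $\min\{s+t,U\}-\min\{s,U\}$. These are equal.

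(b) We use the argument of Crandall and Tartar [5]. The mapping $R=I-P_t$ is given by $Ru=u\mathbf 1_{\{U\ge t\}}$, so it preserves order. Also $\int Ru=(\int u-t)^+$. Hence
$$\int(Ru-Rv)^+\le\int\big(R(u\vee v)-Rv\big)\le\int(u\vee v-v)=\int(u-v)^+.$$
Interchange $u$ and $v$ and add. □

**Proposition 3.2** *Let $\psi:\mathbb R\to[0,\infty)$ be continuous and nondecreasing. Suppose that $\psi(r)=0$ for $r\le0$, and that $r\le\psi(r)\le c(1+r)$ for $r\ge0$ and some constant $c$. Then*
$$T_tf=f-P_t\psi(f)\tag{3.2}$$
*defines a pseudo-contractive semigroup of continuous mappings on $L^1(0,1)$. It has property $(\mathscr A)$, its common fixed point set is $\{f:f\le0\}$, and*
$$\|T_tf-T_sf\|\le|t-s|,\quad\forall f\in L^1(0,1),\ \forall s,t\ge0.\tag{3.3}$$

*Proof.* The superposition operator $f\mapsto\psi(f)$ is continuous on $L^1(0,1)$. Hence $T_t$ is continuous by Lemma 3.1(b). Clearly $T_0=I$. Since $P_tu$ increases with $t$, (3.1) gives (3.3).

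Put $u=\psi(f)$. Where $\int_0^\xi u<s$, we have $T_sf=f-\psi(f)\le0$. Elsewhere $T_sf=f$. Therefore $\psi(T_sf)=u-P_su$, and Lemma 3.1(a) gives
$$T_tT_sf=f-P_su-P_t(u-P_su)=T_{s+t}f.$$

Let $g\ne f$, $v=\psi(g)$ and $j=\operatorname{sign}(f-g)\in J_1(f-g)$. As $\psi$ is nondecreasing, $\langle u-v,j\rangle=\|u-v\|$. By Lemma 3.1(b),
$$\langle B_tf-B_tg,j\rangle=\|u-v\|-\langle(I-P_t)u-(I-P_t)v,j\rangle\ge0.$$

Finally, $\|f-T_tf\|=\min\{t,\|\psi(f)\|\}$. This identifies $F(\mathcal T)$. It also gives $\|f-T_tf\|\le\|f-T_sf\|$ for $s\ge t$, which implies property $(\mathscr A)$. □

**Theorem 3.3** *For every $L>1$ there is a pseudo-contractive semigroup $\mathcal T$ on $L^1(0,1)$ such that*

*(i) for each $t>0$, the Lipschitz constant of $T_t$ is exactly $L$;*

*(ii) for each $t>0$ and each equivalent norm on $L^1(0,1)$, the Lipschitz constant of $T_t$ is at least $(L+1)/2$;*

*(iii) $\mathcal T$ satisfies (3.3), has property $(\mathscr A)$, and has a common fixed point.*

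*Proof.* Let $\lambda=(L+1)/2$ and take $\psi(r)=\lambda r^+$ in Proposition 3.2. This gives (iii).

Put $S_tf=f-P_tf^+=(I-P_t)f^+-f^-$. By Lemma 3.1(b),
$$\|S_tf-S_tg\|\le\|f^+-g^+\|+\|f^--g^-\|=\|f-g\|.$$
By (3.1),
$$T_t=\lambda S_{t/\lambda}-(\lambda-1)I.\tag{3.4}$$
Hence $T_t$ is Lipschitzian with constant $2\lambda-1=L$.

Fix an equivalent norm $|\cdot|$. Since $T_{at}(af)=aT_tf$ for $a>0$, all the mappings $T_t$, $t>0$, have the same Lipschitz constant $M$ for this norm.

Let $e_n$ be the multiple of the indicator of $(1-\frac1n,1-\frac1{n+1})$ that has integral $1$. Define
$$w_1=e_1,\qquad w_{n+1}=w_n-\lambda^ne_n+\lambda^ne_{n+1}.$$
By induction, $w_n^+=\lambda^{n-1}e_n$. Take $s=\lambda^n$, $g=\lambda^{n-1}e_{n+1}$ and $f=w_n+g$. Then
$$P_s(\lambda f^+)=\lambda^ne_n,\qquad P_s(\lambda g^+)=\lambda^ne_{n+1}.$$
Thus $f-g=w_n$ and $T_sf-T_sg=w_{n+1}$, so that $|w_{n+1}|\le M|w_n|$ for all $n$.

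For the original norm we have $\|w_1\|=1$ and $\|w_2\|=2\lambda-1$, which proves (i). For a general equivalent norm, $|w_{n+1}|\le M^n|w_1|$, whereas $\|w_{n+1}\|\ge\lambda^n$. Letting $n\to\infty$ gives $M\ge\lambda$, which is (ii). □

**Remark 3.4** (I) The example transfers to a closed subspace of any space containing $L^1(0,1)$ isometrically, such as $C[0,1]$ or $\ell^\infty$.

(II) The family $\{S_t\}$ is the nonexpansive semigroup obtained from $\psi(r)=r^+$. By (3.4),
$$\frac{I-T_h}{h}=\frac{I-S_{h/\lambda}}{h/\lambda}.$$
Thus no generator defined as a limit of difference quotients as $h\to0$ can distinguish $\{T_t\}$ from $\{S_t\}$.

(III) Take $\psi(r)=\max\{r^+,\sqrt{r^+}\}$ in Proposition 3.2. Then $T_t0=0$, and $T_t$ sends the constant function $\varepsilon$ to $\varepsilon-\sqrt\varepsilon$ when $0<\sqrt\varepsilon\le\min\{1,t\}$. Hence no $T_t$ with $t>0$ is Lipschitzian, and the semigroup is not nearly uniformly $L$-Lipschitzian for any $L$. In general Banach spaces, this hypothesis of [19] therefore does not follow from continuity, pseudo-contractivity and property $(\mathscr A)$.

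If continuity of the mappings is dropped, examples exist even in Hilbert space. The one below is a continuous-time form of greedy thresholding, which erases the largest values of a function first.

**Theorem 3.5** *Let $1<p<\infty$ and $C=\{f\in L^p(0,1):0\le f\le1\}$. There is a pseudo-contractive semigroup on $C$ such that*
$$\|T_tf-T_sf\|_p\le|t-s|^{1/p},\quad\forall f\in C,\ \forall s,t\ge0,$$
*$T_t=0$ for $t\ge1$, and $T_t$ is discontinuous for $0<t<1$.*

*Proof.* Write $|E|$ for Lebesgue measure. For $f$ in $C$ and $c,a$ in $[0,1]$, let
$$E(f;c,a)=\{f>c\}\cup\big(\{f=c\}\cap(0,a)\big).$$
For fixed $f$ these sets are totally ordered by inclusion. Given $t$ in $[0,1]$, let $c$ be the least number in $[0,1]$ with $|\{f>c\}|\le t$. Then $|\{f\ge c\}|\ge t$, so some $E(f;c,a)$ has measure $t$. This set is unique up to null sets, and we denote it by $E_t(f)$. For $t>1$ put $E_t(f)=(0,1)$. Define
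$$T_tf=f-f\mathbf 1_{E_t(f)}.$$
The Hölder estimate follows because the sets $E_t(f)$ are nested.

To check the semigroup law, let $g=T_sf$ and $m=|\{f>0\}|$. If $s+t\ge m$, both $T_tg$ and $T_{s+t}f$ vanish. Otherwise $E_{s+t}(f)=E(f;c,a)$ with $c>0$. Then $E(g;c,a)=E_{s+t}(f)\setminus E_s(f)$ has measure $t$, so it is $E_t(g)$. Again $T_tg=T_{s+t}f$.

Pseudo-contractivity is clear for $t=0$ and $t\ge1$. Let $0<t<1$ and $f,g\in C$. Write
$$E=E_t(f)=E(f;c,a),\qquad E'=E_t(g)=E(g;c',a'),$$
where by symmetry $c\le c'$. With $\phi(r)=|r|^{p-1}\operatorname{sign}r$, we must show that
$$\int(f\mathbf 1_E-g\mathbf 1_{E'})\,\phi(f-g)\ge0.\tag{3.5}$$
The integrand vanishes off $E\cup E'$ and is nonnegative on $E\cap E'$. On $E'\setminus E$ we have $g\ge c'$ and $f\le c$, so the integrand is at least $c'\phi(c'-c)$. On $E\setminus E'$ it can be negative only where $c\le f<g\le c'$, and there it is at least $-c'\phi(c'-c)$. Since $|E\setminus E'|=|E'\setminus E|$, (3.5) follows.

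Finally, let $f_\varepsilon(\xi)=\frac12+\varepsilon\xi$ for $0\le\varepsilon\le\frac12$. Then $E_t(f_0)=(0,t)$, whereas $E_t(f_\varepsilon)=(1-t,1)$ for $\varepsilon>0$. So $T_t$ is discontinuous at $f_0$. □

## 4 Nonexpansiveness of pseudo-contractive semigroups

We begin with a standard property of continuous accretive operators (cf. [6, §13]), and include its short proof.

**Lemma 4.1** *Let $T:C\to C$ be pseudo-contractive and let $B=I-T$. If $T$ is continuous or $X$ is smooth, then*
$$\langle Bx-By,j\rangle\ge0\quad\text{for all distinct }x,y\in C\text{ and all }j\in J_1(x-y).\tag{4.1}$$

*Proof.* If $X$ is smooth, $J_1$ is single-valued and there is nothing to prove. Let $T$ be continuous, and put $d=x-y$ and $b=Bx-By$. For $0<\varepsilon<1$, the points $x_\varepsilon=x-\varepsilon Bx$ and $y_\varepsilon=y-\varepsilon By$ lie in $C$. Moreover $b_\varepsilon=Bx_\varepsilon-By_\varepsilon\to b$ as $\varepsilon\to0$. By (2.1), every $j$ in $J_1(d)$ satisfies
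$$\|d\|-\varepsilon\langle b,j\rangle\le\|d-\varepsilon b\|\le\|d-\varepsilon b+\varepsilon b_\varepsilon\|\le\|d\|+\varepsilon\|b_\varepsilon-b\|.$$
Subtract $\|d\|$, divide by $\varepsilon$ and let $\varepsilon\to0$. □

**Lemma 4.2** *Let $\mathcal T$ be a semigroup whose members satisfy (4.1). Let $x,y\in C$, $a>0$ and $d(t)=T_tx-T_ty$ for $0\le t\le a$. Let $Y$ be the closed linear span of the range of $d$. Then $\|d(a)\|\le\|d(0)\|$ in each of the following cases:*

*(a) $Y$ has a countable boundary;*

*(b) $d$ has finite length and $Y^*$ is separable;*

*(c) $d$ has finite length and $Y$ has the Radon–Nikodým property.*

*Proof.* If $d$ vanishes somewhere, then $d(a)=0$ by the semigroup law. So assume that $\nu(t)=\|d(t)\|$ is positive throughout. Choose a norm-one functional $j(t)$ in $Y^*$ with $\langle d(t),j(t)\rangle=\nu(t)$. By the Hahn–Banach theorem and (4.1), applied to $T_{t-s}$ at the points $T_sx$ and $T_sy$,
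$$\langle d(t)-d(s),j(s)\rangle\le0,\quad 0\le s<t\le a.\tag{4.2}$$

(a) Take all $j(t)$ from a countable boundary. Suppose $\nu(a)>\nu(0)$. For $r$ in $(\nu(0),\nu(a))$, let $t_r$ be the first time at which $\nu=r$. Then $t_r$ increases strictly with $r$. There are uncountably many values of $r$, so $j(t_r)=j(t_{r'})$ for some $r<r'$. Now (4.2) reads $r'-r\le0$, a contradiction.

In cases (b) and (c), use $t+\operatorname{length}(d|_{[0,t]})$ as a new parameter. This preserves (4.2) and makes $d$ and $\nu$ Lipschitzian with constant $1$. It then suffices to show that $\nu'\le0$ almost everywhere.

(b) For $s<t$, (4.2) gives
$$\nu(t)-\nu(s)\le\langle d(t)-d(s),j(t)\rangle\le\langle d(t)-d(s),j(t)-j(s)\rangle\le(t-s)\|j(t)-j(s)\|.$$
The graph of $j$ is a subset of the separable metric space $\mathbb R\times Y^*$, so it has at most countably many isolated points. Hence for all but countably many $s$ there are $t_n\ne s$ with $t_n\to s$ and $j(t_n)\to j(s)$. If $\nu$ is differentiable at such a point, the last inequality gives $\nu'(s)\le0$.

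(c) We follow Kato [10]. Let $s$ be an interior point at which $d$ and $\nu$ are differentiable. The function $t\mapsto\nu(t)-\langle d(t),j(s)\rangle$ has a minimum at $s$. Therefore $\nu'(s)=\langle d'(s),j(s)\rangle$, which is nonpositive by (4.2). □

**Theorem 4.3** *Suppose that every closed separable subspace of $X$ has a countable boundary. Then every pseudo-contractive semigroup of continuous mappings on $C$ is nonexpansive. In particular, this holds in every polyhedral space.*

*Proof.* The space $Y$ in Lemma 4.2 is separable. Apply Lemma 4.1, Lemma 4.2(a) and, for the last assertion, Lemma 2.2. □

**Theorem 4.4** *Let $X$ be an Asplund space or a space with the Radon–Nikodým property. Let $\mathcal T$ be a pseudo-contractive semigroup of continuous mappings on $C$. If the points with rectifiable orbits are dense in $C$, then $\mathcal T$ is nonexpansive.*

*Proof.* By Lemma 4.1 and Lemma 4.2(b) or (c), each $T_t$ is nonexpansive on a dense subset of $C$. By continuity it is nonexpansive on $C$. □

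The orbits in Theorem 3.3 are Lipschitzian, so the assumption on $X$ in Theorem 4.4 cannot be dropped.

We next turn to situations in which rectifiability can be proved rather than assumed. Condition (ii) below is modelled on the classical estimate for monotone operators whose domain has interior points (see Brezis [2]).

**Lemma 4.5** *Let $\mathcal T$ be a semigroup whose members satisfy (4.1). Let $\emptyset\ne U\subseteq K\subseteq C$ and $m_h=\sup_{y\in U}\|B_hy\|$. Suppose that there are $c,\eta_0>0$ for which the following hold.*

*(i) $\sup_{x\in K}\|B_tx\|\to0$ as $t\to0$.*

*(ii) For each $x$ in $K$ there is $\varphi$ in $X^*$ with $\|\varphi\|\le c$ such that*
$$\|B_hz\|\le\langle B_hz,\varphi\rangle+cm_h,\quad\forall z\in C\cap B(x;\eta_0),\ \forall h>0.$$

*(iii) There are a set $W\subseteq X$, bounded away from $0$, and functionals $j_w\in J_1(w)$ for $w\in W$, such that $U+W\subseteq K$,*
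$$\|b\|\le c\sup_{w\in W}\langle b,j_w\rangle,\quad\forall b\in X,$$
*and*
$$\omega(\eta):=\sup\{\|j-j_w\|:w\in W,\ \|v-w\|\le\eta,\ j\in J_1(v)\}\to0\quad\text{as }\eta\to0.$$

*Then there are $M,\tau>0$ such that $m_h\le Mh$ for $0<h\le\tau$.*

*Proof.* Put $\varepsilon=1/(2c(1+c))$. Choose $0<\eta\le\eta_0$ with $\eta<\inf_{w\in W}\|w\|$ and $\omega(\eta)\le\varepsilon$. By (i), choose $\tau>0$ such that $\|B_tx\|\le\eta$ for $x\in K$ and $t\le\tau$. Let $0<h\le\tau$ and $N=\lfloor\tau/h\rfloor$. Note that $m_h\le\eta$ is finite.

Let $y\in U$ and $w\in W$. Put $x=y+w\in K$ and $x_k=T_{kh}x$ for $0\le k\le N$. Then $\|x_k-x\|\le\eta$ and $\sum_{k<N}B_hx_k=x-x_N$. Summing (ii) along the orbit gives
$$\sum_{k<N}\|B_hx_k\|\le c\eta+cNm_h.\tag{4.3}$$

Each $j$ in $J_1(x_k-y)$ lies within $\varepsilon$ of $j_w$, and $\langle B_hy,j\rangle\le\langle B_hx_k,j\rangle$ by (4.1). Hence
$$\langle B_hy,j_w\rangle\le\langle B_hx_k,j_w\rangle+\varepsilon(m_h+\|B_hx_k\|).$$
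Averaging over $k<N$ and using (4.3), we obtain
$$\langle B_hy,j_w\rangle\le\frac{(1+\varepsilon c)\eta}{N}+\varepsilon(1+c)m_h.$$
Take the supremum over $w$ and $y$. By (iii) and the choice of $\varepsilon$,
$$m_h\le\frac{c(1+\varepsilon c)\eta}{N}+\frac{m_h}2.$$
Since $N\ge\tau/(2h)$, the assertion follows. □

**Theorem 4.6** *Let $X$ be uniformly convex and uniformly smooth, and let $\mathcal T$ be a pseudo-contractive semigroup on $C$. Suppose that $C$ contains a ball of positive radius on which $T_t\to I$ uniformly as $t\to0$. Then every orbit is rectifiable and $\mathcal T$ is nonexpansive.*

*Proof.* By Lemma 4.1, every $T_t$ satisfies (4.1). After a translation, let the ball be $K=B(0;3\rho)$. Put $U=B(0;2\rho)$ and $m_h=\sup_{y\in U}\|B_hy\|$.

Given $R>0$, Lemma 2.5 provides $\delta\in(0,1]$ such that $\|J^{-1}\phi-x\|\le\rho$ whenever $\|x\|\le R$ and $\|\phi-Jx\|\le\delta$. Take such $x$ and $\phi$, and let $z\in C\cap B(x;\rho)$. The point $y=z-J^{-1}\phi$ lies in $U$, and $J(z-y)=\phi$. Thus
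$$\langle B_hz,\phi\rangle\ge\langle B_hy,\phi\rangle\ge-(R+1)m_h.$$
Taking the infimum over $\phi$ yields
$$\delta\|B_hz\|\le\langle B_hz,Jx\rangle+(R+1)m_h.\tag{4.4}$$

With $R=3\rho$, this gives condition (ii) of Lemma 4.5. Condition (iii) holds for $W=\{w:\|w\|=\rho\}$ and $j_w=Jw/\rho$, again by Lemma 2.5. Consequently $m_h\le Mh$ for small $h$.

Consider any orbit on a bounded time interval, and let $R$ bound its norm there. Divide the interval into finitely many pieces, on each of which the orbit stays within $\rho$ of its initial point $x$. On a piece of duration $b$, sum (4.4) along the orbit with $h=b/N$. The first terms on the right telescope. For large $N$, the inscribed polygon therefore has length at most
$$\delta^{-1}\big(R\rho+(R+1)Mb\big).$$
So every orbit is rectifiable. As $X$ is reflexive, Lemma 4.2(c) completes the proof. □

No continuity of the mappings is assumed in Theorem 4.6. In contrast, the semigroups of Theorem 3.3 converge to the identity uniformly on the whole of $L^1(0,1)$, by (3.3), and are not nonexpansive.

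**Theorem 4.7** *Let $X$ be finite-dimensional and let $\mathcal T$ be a pseudo-contractive semigroup on $C$. Suppose that either*

*(a) $X$ is smooth and strictly convex, or*

*(b) every $T_t$ is continuous.*

*Then $\mathcal T$ is nonexpansive.*

*Proof.* After translating $C$ and passing to its span, we may assume that $C$ has interior points and that $n=\dim X\ge1$. In both cases every $T_t$ satisfies (4.1).

*Step 1. Uniform bounds on compact subsets of the interior.* Let $K\subset\operatorname{int}C$ be compact. Choose $r>0$ such that the closed $r$-neighbourhood of $K$ lies in $C$, and let $P$ be a finite $r/4$-net in that neighbourhood.

Let $y\in K$ and $b=B_ty\ne0$. Pick $p\in P$ within $r/4$ of $y+rb/\|b\|$, and let $j\in J_1(p-y)$. Then
$$\langle rb/\|b\|,j\rangle\ge\|p-y\|-r/4\ge r/2.$$
By (4.1), $\|b\|\le2\langle b,j\rangle\le2\|B_tp\|$. Thus
$$\sup_{y\in K}\|B_ty\|\le2\max_{p\in P}\|B_tp\|.\tag{4.5}$$
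The right side is bounded for bounded $t$ and tends to $0$ with $t$.

In case (a), $X$ is uniformly convex and uniformly smooth, so Theorem 4.6 applies. From now on we assume (b).

*Step 2. Near each interior point, $\|B_h\|=O(h)$.* We use the following observation. If the scalar multiples of the elements of $V\subseteq X\setminus\{0\}$ are dense in $X$, and $j_v\in J_1(v)$ for $v\in V$, then the functionals $j_v$ span $X^*$. Indeed, given $z\ne0$, choose $a\in\mathbb R$ and $v\in V$ with $\|z-av\|<\|av\|$. Then $\langle z,j_v\rangle\ne0$.

Translate the interior point to $0$. Let $K\subset\operatorname{int}C$ be a closed ball about $0$ for an auxiliary Euclidean norm. We verify the hypotheses of Lemma 4.5 with $U=\theta K$ for a suitable $\theta\in(0,1)$. Condition (i) follows from (4.5).

For $p\in K$, the multiples of the nonzero elements of $p-\operatorname{int}K$ are dense in $X$. So there are such elements $v_1,\dots,v_n$ and a basis $j_1,\dots,j_n$ of $X^*$ with $j_i\in J_1(v_i)$. There are also $\theta_p\in(0,1)$ and an open neighbourhood $O_p$ of $p$ such that $z-v_i\in\theta_pK$ for all $z\in O_p$ and all $i$.

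Cover $K$ by finitely many sets $O_p$, and let $\theta$ be the largest of the corresponding numbers $\theta_p$. Choose $\eta_0>0$ so that each ball $B(x;\eta_0)$ with $x\in K$ lies in one of these sets. For $z\in C\cap O_p$, (4.1) gives
$$\langle B_hz,j_i\rangle\ge\langle B_h(z-v_i),j_i\rangle\ge-m_h.$$
With a constant $c_p$ depending only on the basis, it follows that
$$\|B_hz\|\le c_p\sum_i|\langle B_hz,j_i\rangle|\le\Big\langle B_hz,c_p\sum_ij_i\Big\rangle+2nc_pm_h.$$
This is condition (ii).

The points at which the norm is differentiable are dense. By the observation, there are such points $w_1,\dots,w_n$ whose norming functionals form a basis of $X^*$. Rescale them so that $\theta K\pm w_i\subseteq K$. The mapping $J_1$ is upper semicontinuous, and it is single-valued at each $\pm w_i$. Hence (iii) holds with $W=\{\pm w_1,\dots,\pm w_n\}$. Lemma 4.5 now gives
$$\|T_hx-x\|\le Mh,\quad\forall x\in U,\ 0<h\le\tau.\tag{4.6}$$

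*Step 3. Almost every point of $U$ has a rectifiable orbit.* Fix $a>0$. For $0\le s\le a$, the mapping $\Psi_s=2I-T_s$ is continuous, and (2.1) gives
$$\|\Psi_su-\Psi_su'\|\ge\|u-u'\|.\tag{4.7}$$
By (4.5), the $1$-neighbourhoods of all the sets $\Psi_s(K)$ lie in one ball $Z$.

Let $h\le\tau$ be so small that $r=Mh$ satisfies $r\le1$ and $B(x;r)\subseteq K$ for all $x\in U$. Fix $s\in[0,a]$. For $x\in U$, let $\Omega_x$ be the open $r$-neighbourhood of $\Psi_s(B(x;r))$, and put
$$D(x)=\|\Psi_sT_hx-\Psi_sx\|.$$
Denote the volume of the unit ball of $X$ by $\beta$.

The set $\Psi_s(B(x;r))$ is connected, and by (4.6) it contains both $\Psi_sx$ and $\Psi_sT_hx$. It therefore contains a point at distance $2kr$ from $\Psi_sx$ for each integer $k$ with $0\le k\le D(x)/(2r)$. The open $r$-balls about these points are disjoint, so
$$\operatorname{vol}\Omega_x\ge\beta r^n\,\frac{D(x)}{2r}.$$

On the other hand, (4.7) shows that $\Omega_x\cap\Omega_{x'}\ne\emptyset$ implies $\|x-x'\|<4r$. Thus, for each $z$, the set $\{x\in U:z\in\Omega_x\}$ has volume at most $\beta(4r)^n$. The set $\{(x,z):z\in\Omega_x\}$ is open in $U\times X$, so Fubini's theorem gives
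$$\int_U\operatorname{vol}\Omega_x\,dx\le\beta(4r)^n\operatorname{vol}Z.$$
Combining the two estimates, we get $\int_UD(x)\,dx\le2\cdot4^nr\operatorname{vol}Z$. Since $\|T_{s+h}x-T_sx\|\le2r+D(x)$, we conclude that
$$\int_U\|T_{s+h}x-T_sx\|\,dx\le M'h,$$
where $M'$ is independent of $s$ and $h$.

Take $h=2^{-m}a$ and sum over $s=kh$, $0\le k<2^m$. For large $m$, the length of the $m$-th dyadic polygon inscribed in the orbit of $x$ has integral at most $M'a$ over $U$. These lengths increase with $m$. By monotone convergence, almost every orbit starting in $U$ has finite length on $[0,a]$. Letting $a=1,2,\dots$ completes Step 3.

The interior point in Step 2 was arbitrary, so the points with rectifiable orbits are dense in $C$. Theorem 4.4 finishes the proof. □

## 5 Applications

For continuous mappings in a predual of $L^1$, the question has a complete answer, with no further regularity imposed on the mappings or the orbits.

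**Theorem 5.1** *Let $X$ be a predual of $L^1$. The following are equivalent.*

*(i) Every pseudo-contractive semigroup of continuous mappings on a closed convex subset of $X$ is nonexpansive.*

*(ii) Every uniformly Lipschitzian pseudo-contractive semigroup with Lipschitz orbits on a closed subspace of $X$ is nonexpansive.*

*(iii) $X$ is an Asplund space.*

*In particular, for a compact Hausdorff space $K$, these statements hold in $C(K)$ if and only if $K$ is scattered.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. Then some separable subspace of $X$ has a nonseparable dual. By Lemma 2.4(a), it lies in a separable predual of $L^1$ inside $X$, whose dual is again nonseparable. By Lemma 2.4(c), $X$ contains $C(\Delta)$ isometrically, and hence also $L^1(0,1)$. Theorem 3.3 shows that (ii) fails.

Suppose that (iii) holds. By Lemma 2.4(a) and (b), every separable subspace of $X$ lies in a subspace whose dual ball has only countably many extreme points. It therefore has a countable boundary, and Theorem 4.3 gives (i).

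The last assertion follows from Lemma 2.3. □

**Corollary 5.2** *Let $\mu$ be a $\sigma$-finite measure. Every pseudo-contractive semigroup of continuous mappings with rectifiable orbits on a closed convex subset of $L^1(\mu)$ is nonexpansive if and only if $\mu$ is purely atomic.*

*Proof.* If $\mu$ is purely atomic, then $L^1(\mu)$ has the Radon–Nikodým property and Theorem 4.4 applies. Otherwise $L^1(\mu)$ contains $L^1(0,1)$ isometrically, and Theorem 3.3 applies. □

**Corollary 5.3** *Let $H$ be a Hilbert space. Every pseudo-contractive semigroup of possibly discontinuous mappings on a closed convex subset of $H$ is nonexpansive if and only if $H$ is finite-dimensional.*

*Proof.* Use Theorem 4.7(a) in finite dimensions. An infinite-dimensional Hilbert space contains $L^2(0,1)$ isometrically, so Theorem 3.5 applies with $p=2$. □

**Remark 5.4** (I) For $p=2$, the Hölder exponent in Theorem 3.5 is the largest possible. In a Hilbert space, pseudo-contractivity gives, for $d(t)=T_tx-T_ty$,
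$$\|d(t+h)\|^2\le\|d(t)\|^2+\|d(t+h)-d(t)\|^2.$$
Summing over fine partitions shows that the semigroup is nonexpansive whenever all its orbits are locally Hölder continuous with exponent greater than $1/2$.

(II) The results of [19] allow more general index sets and do not require continuous orbits, so they also cover families such as that of Example 2.1. For semigroups in the sense of Section 2, each theorem of Section 4 makes their hypothesis "nearly uniformly $L$-Lipschitzian" automatic, with $L=1$ and $c_t=0$.

(III) By Theorems 4.3 and 4.7, no example in a finite-dimensional space or in the polyhedral space $c_0$ can separate Lipschitzian pseudo-contractive semigroups from nonexpansive ones. By Theorem 3.3, the two classes differ in $L^1(0,1)$, and the difference cannot be removed by renorming.

## References

[1] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

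[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, **20** (1967), 197–228.

[4] C. E. Chidume and H. Zegeye, Strong convergence theorems for common fixed points of uniformly $L$-Lipschitzian pseudocontractive semi-groups, *Appl. Anal.*, **86** (2007), 353–366.

[5] M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.*, **78** (1980), 385–390.

[6] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[7] M. Elin, Differentiability of semigroups of Lipschitz or smooth mappings, arXiv:2001.09516 (2020).

[8] V. P. Fonf, On the boundary of a polyhedral Banach space, *Extracta Math.*, **15** (2000), 145–154.

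[9] F. Gürbüz, Weak and strong convergence of an implicit iteration for hemi-contractive semigroups in Banach spaces, arXiv:2606.25799 (2026).

[10] T. Kato, Nonlinear semigroups and evolution equations, *J. Math. Soc. Japan*, **19** (1967), 508–520.

[11] G. E. Kim, Approximating common fixed points of Lipschitzian pseudocontraction semigroups, *J. Fixed Point Theory Appl.*, **18** (2016), 927–934.

[12] Y. Kōmura, Differentiability of nonlinear semigroups, *J. Math. Soc. Japan*, **21** (1969), 375–402.

[13] H. E. Lacey, *The Isometric Theory of Classical Banach Spaces*, Springer, Berlin, 1974.

[14] A. J. Lazar and J. Lindenstrauss, Banach spaces whose duals are $L_1$ spaces and their representing matrices, *Acta Math.*, **126** (1971), 165–193.

[15] X.-S. Li and N.-J. Huang, Strong convergence theorems for fixed points of pseudo-contractive semigroup, *Bull. Austral. Math. Soc.*, **76** (2007), 441–452.

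[16] G. Lumer and R. S. Phillips, Dissipative operators in a Banach space, *Pacific J. Math.*, **11** (1961), 679–698.

[17] I. Namioka and R. R. Phelps, Banach spaces which are Asplund spaces, *Duke Math. J.*, **42** (1975), 735–750.

[18] J. Quan, S. S. Chang and M. Liu, Strong and weak convergence of an implicit iterative process for pseudocontractive semigroups in Banach space, *Fixed Point Theory Appl.*, **2012** (2012), Article 16.

[19] D. R. Sahu, N. C. Wong and J. C. Yao, A unified hybrid iterative method for solving variational inequalities involving generalized pseudo-contractive mappings, version of June 13, 2010.

[20] S. S. Zhang, Convergence theorem of common fixed points for Lipschitzian pseudo-contraction semi-groups in Banach spaces, *Appl. Math. Mech. (English Ed.)*, **30** (2009), 145–152.
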